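# A Short Proof of the One-Shot Bounds for Separate Random Number Generation on General Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the one-shot bounds of Yang, Honold, and Zhang for separate random number generation from correlated sources. The source alphabets are arbitrary measurable spaces, subject only to the existence of the conditional distribution that occurs in the bounds. The proof identifies each likelihood ratio in the bounds with the reciprocal of a conditional collision probability, and it removes the additive $\epsilon$ from the upper bound. An infinite ratio is counted as exceeding every threshold; the lower bound is false without this convention.

## I. Introduction

The information-spectrum approach [1] measures the randomness of a discrete source by the distribution of the reciprocal of its probability mass. For separate extraction from correlated sources on finite alphabets, Yang [2] proved one-shot upper and lower bounds of this kind. Yang, Honold, and Zhang [3, Theorem 3.2] extended them to general alphabets. Such an extension meets two obstacles:

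1) Reciprocal masses are replaced by likelihood ratios, which are defined abstractly and must be related to the output of an extractor.

2) Assigning an independent random bin to every point of an uncountable alphabet need not give a measurable map.

The proof in [3], the only earlier one known to us, transfers the finite-alphabet theorem by approximation. It uses three approximation theorems, a theorem on derivatives of kernels, and a metric on the space of ratios. It quantizes the side information and the sources in two successive stages, applies the Portmanteau theorem four times, and ends with a limit in the threshold.

This paper replaces that machinery with one exact identity. There are three steps: 1) describe each source by a sequence of bits, chosen so that each likelihood ratio *equals* the reciprocal of a conditional collision probability; 2) hash finitely many of the bits to get the upper bound; and 3) test for unusually probable outputs to get the lower bound. The side information is never quantized, and the only limit is taken along a decreasing sequence of events. No result of [2] or [3] is assumed.

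We work under the hypothesis of [3] that the conditional distribution of the sources given the side information exists. We obtain the same constants, without the $\epsilon$ in the upper bound. One interval endpoint in the printed statement needs correcting (Remark 3.2).

Several ingredients are borrowed. The likelihood ratios, and the idea of quantizing before binning, come from [3]. The second-moment calculation in step 2 is that of the leftover hash lemma [4]. A distributed form appears in [5, Lemma 5.3], and truncated forms appear in [6] and [2, Lemma 3.8]. The test in step 3 is a variant of those in [1, Lemma 2.1.2] and [2, Lemma 3.10]. Our contribution is step 1, which lets these discrete arguments run directly on general alphabets.

The following notation is used below. Products carry the product $\sigma$-algebra, and finite sets carry their power sets. The statistical distance is $\mathrm d(\mu,\nu):=\sup_C|\mu(C)-\nu(C)|$. The letter $S$ ranges over the three nonempty subsets of $\{1,2\}$, and we write $x_S:=(x_i)_{i\in S}$ and $\mathcal X_S:=\prod_{i\in S}\mathcal X_i$. The ratio denoted by $[a:b]$ in [3] is identified with $a/b\in[0,\infty]$. This identification preserves order and sends $[1:0]$ to $\infty$.

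## II. The Collision Approach

This section proves the identity behind both bounds. It rests on a textbook observation (cf. [7, §5]).

**Trick 2.1 (Countably many boxes suffice).** In a finite product of measurable spaces, call a product of measurable sets a *box*, and call these sets its *sides*. For every real measurable function $f$ on the product, there is a countable family of boxes such that $f(u)=f(v)$ whenever $u$ and $v$ lie in exactly the same members of the family.

To see this, take the union of all $\sigma$-algebras generated by countably many boxes. It is a $\sigma$-algebra containing every box, so it is the product $\sigma$-algebra. Hence the sets $\{f<a\}$ with $a$ rational all lie in the $\sigma$-algebra generated by one countable family of boxes. The sets that do not separate two given points form a $\sigma$-algebra. So if no box of the family separates $u$ from $v$, then none of these sets $\{f<a\}$ does, and $f(u)=f(v)$.

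Now let $X=(X_0,X_1,X_2)$ be a random element of a product $\mathcal X_0\times\mathcal X_1\times\mathcal X_2$ of measurable spaces. Assume that $P_{X_1X_2\mid X_0}$ exists as a probability kernel. The statement of [3, Theorem 3.2] presupposes this, since its likelihood ratios are defined through that kernel.

Given $X$, draw $(X_1',X_2')$ from $P_{X_1X_2\mid X_0}(\cdot\mid X_0)$, and put $X':=(X_0,X_1',X_2')$. Thus $X$ and $X'$ are conditionally independent and identically distributed given $X_0$.

**Definition 2.2 ([3]).** Let $\mu_S$ be the law of $(X_0,X_S,X_S)$ and $\nu_S$ the law of $(X_0,X_S,X_S')$, so that $\nu_S=P_{X_0X_S}P_{X_S\mid X_0}$. Fix a $[0,1]$-valued version $f_S$ of $\mathrm d\mu_S/\mathrm d(\mu_S+\nu_S)$. The *likelihood ratio* is
$$
T_S(x):=\frac{f_S(x_0,x_S,x_S)}{1-f_S(x_0,x_S,x_S)}\in[0,\infty].
$$

For $S=\{1\},\{2\},\{1,2\}$, these are the functions $T_X^1,T_X^2,T_X^3$ of [3]. Changing the version of $f_S$ changes $T_S(X)$ only on a null event.

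**Theorem 2.3.** *Let $X$ and $X'$ be as above. For $i=1,2$, let $\varphi_i$ be a measurable map from $\mathcal X_i$ to a finite set. There are measurable maps $b_i:\mathcal X_i\to\{0,1\}^{\mathbb N}$ such that $\varphi_i$ is a function of $b_i$ and, for every $S$,*
$$
T_S(X)=1/p_S\quad\text{almost surely},\tag{1}
$$
*where*
$$
p_S:=P(H_S\mid X),\qquad H_S:=\{b_i(X_i')=b_i(X_i)\text{ for all }i\in S\}.
$$

*Proof.* Apply Trick 2.1 to the three functions $f_S$. Let $B_{i,1},B_{i,2},\ldots$ list the fibers of $\varphi_i$ together with all sides of the resulting boxes that come from a factor $\mathcal X_i$. Put $b_i:=(1_{B_{i,k}})_{k\ge1}$.

On $H_S$, the points $(X_0,X_S,X_S')$ and $(X_0,X_S,X_S)$ lie in the same boxes of the family for $f_S$. Writing $t:=f_S(X_0,X_S,X_S)$, we therefore have
$$
f_S(X_0,X_S,X_S')=t\quad\text{on }H_S.\tag{2}
$$

For a measurable set $C\subseteq\mathcal X_0\times\mathcal X_S$, let
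$$
D:=\{(x_0,x_S,x_S'):(x_0,x_S)\in C,\ b_i(x_i')=b_i(x_i)\text{ for all }i\in S\}.
$$
This set is measurable, because only countably many bits are compared. By (2), the relation $\mu_S(D)=\int_Df_S\,\mathrm d\mu_S+\int_Df_S\,\mathrm d\nu_S$ reads
$$
\mathrm E[1_C]=\mathrm E[1_C\,t]+\mathrm E[1_C\,t\,1_{H_S}]=\mathrm E[1_C\,t(1+p_S)],
$$
where $1_C$ stands for $1_C(X_0,X_S)$.

Given $X$, the law of $X_S'$ depends only on $X_0$. Hence $p_S$, like $t$, is a measurable function of $(X_0,X_S)$. Since $C$ is arbitrary, $t(1+p_S)=1$ almost surely. This gives $t/(1-t)=1/p_S$, also when $p_S=0$. $\square$

## III. Application: Separate Random Number Generation from Correlated Sources

We now derive the two bounds from (1). The sources are $X_1$ and $X_2$, and a tester holds the side information $X_0$. An *extractor* for source $i$ is a measurable map $\varphi_i:\mathcal X_i\to\mathcal Y_i$, where $\mathcal Y_i$ is a given nonempty finite set. For a pair of extractors, write $\varphi(x):=(\varphi_1(x_1),\varphi_2(x_2))$ and
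$$
d(X\mid\varphi):=\mathrm d\bigl(P_{X_0\varphi(X)},\,P_{X_0}\times\mathrm U\bigr),
$$
where $\mathrm U$ is uniform on $\mathcal Y_1\times\mathcal Y_2$.

Put $M_S:=\prod_{i\in S}|\mathcal Y_i|$, $M_\varnothing:=1$, and $M:=M_{\{1,2\}}$. For $r>0$, define
$$
G_r:=\{x:T_S(x)\in(rM_S,\infty]\text{ for every }S\}.
$$
The event $\{X\notin G_r\}$ is the one written $\{(T_X^i(X))_{i=1}^3\notin A_r\}$ in [3], with the endpoint convention of Remark 3.2.

**Theorem 3.1 (cf. [3, Theorem 3.2]).** *Let $X=(X_0,X_1,X_2)$ take values in a product of arbitrary measurable spaces, and suppose that the kernel $P_{X_1X_2\mid X_0}$ exists. Let $r>0$.*

*1) Some pair $\varphi$ of extractors satisfies*
$$
d(X\mid\varphi)\le P\{X\notin G_r\}+\frac{\sqrt3}{2}\,r^{-1/2}.
$$

*2) For all pairs $\varphi$ of extractors,*
$$
d(X\mid\varphi)\ge P\{X\notin G_r\}-3r.
$$

*Proof.* Write $G:=G_r$. For any maps $b_i$ supplied by Theorem 2.3, almost surely
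$$
X\in G\iff M_Sp_S<1/r\ \text{ for every }S.\tag{3}
$$

**1) Direct part.** Take $b_1,b_2$ from Theorem 2.3, applied with constant maps. By (3),
$$
\sum_SM_S\,P(\{X\in G\}\cap H_S)=\sum_S\mathrm E[1_G(X)M_Sp_S]<3/r.
$$
Let $H_{S,n}$ be the event that $b_i(X_i)$ and $b_i(X_i')$ agree in their first $n$ bits for all $i\in S$. These events decrease to $H_S$, so we can fix $n$ with
$$
\sum_SM_S\,P(\{X\in G\}\cap H_{S,n})<3/r.\tag{4}
$$

For any pair $\varphi$ of extractors and any $y\in\mathcal Y_1\times\mathcal Y_2$, set
$$
h_y(x):=1\{\varphi(x)=y\}-1/M,\qquad \Delta_y:=\mathrm E[1_G(X)h_y(X)\mid X_0].
$$
The statistical distance is half the $L^1$ distance between densities, here taken with respect to $P_{X_0}$ times counting measure. Using $\sum_y|h_y|\le2$ outside $G$, and then the Cauchy–Schwarz inequality, we get
$$
\begin{aligned}
d(X\mid\varphi)&=\tfrac12\,\mathrm E\sum_y\bigl|\mathrm E[h_y(X)\mid X_0]\bigr|\\
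&\le P\{X\notin G\}+\tfrac12\,\mathrm E\sum_y|\Delta_y|\\
&\le P\{X\notin G\}+\tfrac12\sqrt{V(\varphi)},
\end{aligned}\tag{5}
$$
where $V(\varphi):=M\sum_y\mathrm E[\Delta_y^2]$. Conditional independence gives
$$
\mathrm E[\Delta_y^2]=\mathrm E[1_G(X)1_G(X')h_y(X)h_y(X')].
$$
Since $\sum_yh_y(x)h_y(x')=1\{\varphi(x)=\varphi(x')\}-1/M$, it follows that
$$
V(\varphi)=\mathrm E\Bigl[1_G(X)1_G(X')\bigl(M\,1\{\varphi(X)=\varphi(X')\}-1\bigr)\Bigr].\tag{6}
$$

Now choose maps $F_i:\{0,1\}^n\to\mathcal Y_i$ uniformly at random, independently of each other and of $(X,X')$. Let $\varphi_i$ apply $F_i$ to the first $n$ bits of $b_i$. There are finitely many choices, and each gives a pair of measurable extractors.

Fix $(X,X')$, and let $J$ be the set of those $i$ for which the first $n$ bits of $b_i(X_i)$ and $b_i(X_i')$ agree. Then $\varphi(X)=\varphi(X')$ has probability $\prod_{i\notin J}|\mathcal Y_i|^{-1}=M_J/M$. The last factor in (6) therefore has mean $M_J-1$. Moreover,
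$$
0\le M_J-1\le\sum_SM_S1_{H_{S,n}},
$$
because $M_J-1=0$ if $J$ is empty, and otherwise the term $S=J$ equals $M_J$.

After averaging (6) over $F_1,F_2$, we may thus drop the factor $1_G(X')$ and apply (4). The mean of $V(\varphi)$ is less than $3/r$. Some choice of $F_1,F_2$ has $V(\varphi)<3/r$, and (5) gives the claim.

**2) Converse part.** Apply Theorem 2.3 to the given pair $\varphi$. Put $Y:=\varphi(X)$ and $Y':=\varphi(X')$, and let $q_S(x_0,\cdot)$ be the conditional probability mass function of $Y_S$ given $X_0=x_0$. Since $\varphi_i$ is a function of $b_i$, the event $H_S$ implies $Y_S'=Y_S$. Hence, almost surely,
$$
p_S\le P\{Y_S'=Y_S\mid X\}=q_S(X_0,Y_S).\tag{7}
$$

Consider the measurable test set
$$
W:=\{(x_0,y):q_S(x_0,y_S)\ge1/(rM_S)\text{ for some }S\}.
$$
By (3) and (7), $P\{(X_0,Y)\in W\}\ge P\{X\notin G\}$.

For each $x_0$ and $S$, at most $rM_S$ of the $M_S$ values of $y_S$ have mass at least $1/(rM_S)$. The union bound gives $(P_{X_0}\times\mathrm U)(W)\le3r$. Subtracting the two probabilities of $W$ proves the claim. $\square$

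**Remark 3.2 (The infinite endpoint).** In [3], the factors of $A_r$ are printed as open intervals $([t:1],[1:0])$, which exclude $\infty$. Read literally, this makes the converse false.

For example, let $X_0$ be constant and let $X_1,X_2$ be independent and uniform on $[0,1)$. The diagonal has $\mu_S$-measure one and $\nu_S$-measure zero, so $T_S(X)=\infty$ almost surely. Cutting $[0,1)$ into equal intervals gives $d(X\mid\varphi)=0$. The literal lower bound would be $1-3r$, which is positive for $r<1/3$.

The endpoint is evidently meant to be included, since the last step of the proof in [3] writes $A_r$ as a union of closures that contain it. Including it can only strengthen the direct part, so Theorem 3.1 implies the direct part of [3] under either reading.

**Remark 3.3 (More sources).** The number $3$ enters the proof only as the number of sets $S$. For $m$ sources whose joint conditional distribution given $X_0$ exists, the same proof gives both bounds with $2^m-1$ in place of $3$. These are the constants found for finite source alphabets in [2, Lemmas 3.8 and 3.10].

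## IV. Conclusion

The likelihood ratios in [3, Theorem 3.2] are reciprocals of conditional collision probabilities for suitably chosen bit sequences. With this identity, the upper bound takes one second-moment calculation and the lower bound takes one test. Neither a finite-alphabet theorem nor a convergence theorem for likelihood ratios is required.
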